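# Few-customer cutting planes for the multiple probabilistic covering location problem on minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple probabilistic covering location problem (MPCLP), $K$ facilities, possibly co-located, are placed so as to maximize the cooperatively covered demand. Every cutting plane in the best current branch-and-cut algorithm involves a single customer. We bound the strength of all valid inequalities that involve at most $t$ customers, assuming that coverage probabilities are non-increasing in network distance.

Let $\kappa$ be the smaller of $K$ and the reciprocal of the least positive coverage probability. On networks that exclude a fixed minor, and in the Euclidean plane, $t=\tilde O(\kappa\varepsilon^{-17})$ reduces the integrality gap to $\varepsilon$ times the total demand, and $t=(\kappa/\varepsilon)^{O(1/\varepsilon)}$ reduces it to $\varepsilon$ times the optimal value. For bounded $\kappa$, these values do not depend on the numbers of customers, sites, or facilities. The proof gives an algorithm that either separates a fractional point or rounds it.

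We also show that $t$ must grow linearly with $\kappa$, even on trees, and exponentially with $1/\varepsilon$ in the relative bound, even on $\mathsf K_5$-minor-free networks. On every class of networks that excludes no minor, the worst-case ratio $1-1/e$ persists for each fixed $t$.

## 1 Introduction

The maximal covering location problem (MCLP) of Church and ReVelle (1974) selects $K$ facilities to cover as much demand as possible. In many applications, a facility reaches a customer only with a probability that decays with distance, so several facilities contribute to the coverage of one customer. Drezner and Drezner (2014) measured this joint coverage by mixing the totally correlated case with the independent case. Berman et al. (2019) combined their measure with co-location, which gives the MPCLP.

Exact methods for the MPCLP rest on linear programming (LP) relaxations. Álvarez-Miranda and Sinnl (2019) used submodular inequalities in a binary formulation. Wang et al. (2025) introduced a formulation whose number of variables does not grow with $K$. They strengthened it by studying the convex hull associated with one customer, and solved 57 previously open instances.

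That work raises a basic question. Can the remaining gap be closed by convexifying a few customers at a time, or must the inequalities grow with the instance? We show that the answer is governed by the minors of the network and by the number of facilities that can usefully cooperate on one customer.

### 1.1 Contributions and outline

We study the *$t$-customer closure*, which is the intersection of the convex hulls of all subproblems with at most $t$ customers. It uses the variables of Wang et al. (2025), and for $t=1$ it already implies all their inequalities. Throughout, probabilities are non-increasing in distance, and the only side constraint is the bound $K$ on the number of facilities.

- On networks excluding a fixed minor, the closure is within a factor $1+\varepsilon$ of the optimum for some $t$ depending only on $\varepsilon$, $\kappa$, and the minor (Theorem 2.1). Edge lengths, demands, and customer-specific decay functions are arbitrary. For the MCLP, and for totally correlated gradual coverage, one may take $\kappa=1$.
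- The required inequalities can be found algorithmically. For bounded $\kappa$ and a fixed excluded minor, this gives a randomized approximation scheme that uses no branching (Theorem 2.2).
- Both parameters are needed (Theorem 2.3). For a fixed small absolute error, the required $t$ is linear in $\kappa$ up to logarithmic factors. For fixed $\kappa$ and $h\ge5$, the worst relative gap on $\mathsf K_h$-minor-free networks lies between $\Omega(1/\log t)$ and $O(\log\log t/\log t)$. For bounded $\kappa$, the gap tends to zero uniformly over a class of graphs with arbitrary edge lengths if and only if the class excludes a minor.

Section 2 defines the closure and states the results. Section 3 decomposes a fractional point. Section 4 derives the inequalities and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

### 1.2 Related approaches

We first consider deterministic coverage. Chaplick et al. (2018) gave a local search approximation scheme for maximum coverage by disks and other set systems with planar exchange graphs. It does not bound the gap of a relaxation. Bhore et al. (2026) obtained a guarantee of $1-1/e+\Omega(1)$ relative to the standard LP for set systems of linear shallow-cell complexity. Browne and Chang (2026) established that complexity bound for balls in planar networks. These works do not treat cooperative coverage.

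We next consider local relaxations. Chvátal et al. (2013) generate cuts from small images of an integer program, and Dey et al. (2018) bound the strength of sparse cuts in terms of the sparsity of the constraint matrix. The closest statement to ours is due to Magen and Moharrami (2009): a constant number of Sherali–Adams rounds nearly closes the gap for independent set and vertex cover on minor-free graphs. There, each constraint is an edge of the graph. Here, a customer may be served by arbitrarily many sites, and the site–customer incidence graph need not be sparse or minor-free. To our knowledge, Theorem 2.1 is new even for the MCLP in the plane.

Our proof borrows several ideas. The aggregation of sites is a weighted form of the shallow packing lemma (see Mustafa, 2016). The recursive use of separators follows Frederickson (1987). We shorten inequalities by the sampling argument of Althöfer (1994) and Lipton and Young (1994). The principle of either rounding or separating a point was used for facility location by An et al. (2017).

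## 2 Problem formulation

### 2.1 Problem definition

A *network* is a connected graph $G$ with positive edge lengths. A *ball* is the set of vertices within a given distance, possibly zero, of a vertex. The sites $i\in\mathcal I$ are distinct vertices. Each customer $j\in\mathcal J$ lies at a vertex and has demand $d_j>0$, and $D=\sum_jd_j$. For each $j$, the probability $p_{ij}\in[0,1]$ is a non-increasing function of $\operatorname{dist}(i,j)$. We assume that some $p_{ij}$ is positive.

For a vector $y$, write $y(B)=\sum_{i\in B}y_i$ and let $|y|$ be the sum of all its entries. Let $y_B$ agree with $y$ on $B$ and vanish elsewhere. Put $\mathcal Y=\{y\in\mathbb Z_{\ge0}^{\mathcal I}:|y|\le K\}$. Given $\theta\in[0,1]$, and with $0^0=1$, define

$$
f_j(y)=\theta\max_{i}p_{ij}\min\{1,y_i\}+(1-\theta)\Big(1-\prod_i(1-p_{ij})^{y_i}\Big).
$$

The MPCLP asks for $\mathrm{OPT}=\max_{y\in\mathcal Y}F(y)$, where $F=\sum_jd_jf_j$.

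Let $p_{\min}$ be the least positive probability. The *cooperation number* is

$$
\kappa=\min\{K,1/p_{\min}\}\quad\text{if }\theta<1,\qquad \kappa=1\quad\text{if }\theta=1 .
$$

For linear decay between integer radii $r<R$ with integer distances, $\kappa\le R-r$ for every $K$.

We write $\mathsf K_h$ for the complete graph on $h$ vertices. Planar networks are $\mathsf K_5$-minor-free. Instances in the Euclidean plane are a special case: drawing all site–customer segments and subdividing them where they meet gives a planar network with the same site–customer distances.

### 2.2 The $t$-customer closure

For $T\subseteq\mathcal J$, let $\mathcal X_T$ be the set of $(y,z,\zeta,\eta)\in\mathcal Y\times\{0,1\}^{\mathcal I}\times\mathbb R^{\mathcal J}\times\mathbb R^{\mathcal J}$ satisfying $z\le y\le Kz$ and

$$
\zeta_j\le\max_ip_{ij}z_i,\qquad \eta_j\le1-\prod_i(1-p_{ij})^{y_i},\qquad\forall\, j\in T.
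$$

Write $v_j=\theta\zeta_j+(1-\theta)\eta_j$. Maximizing $\sum_jd_jv_j$ over $\mathcal X_{\mathcal J}$ is the formulation of Wang et al. (2025). The $t$-customer closure and its bound are

$$
\mathcal P_t=\bigcap_{|T|\le t}\operatorname{conv}(\mathcal X_T),\qquad \mathrm{LP}_t=\max_{\mathcal P_t}\sum_jd_jv_j\ \ge\ \mathrm{OPT}.
$$

A *$t$-customer cut* is an inequality $\sum_{j\in T}\alpha_jv_j\le\beta_0+\beta^\top y$, with $|T|\le t$ and $\alpha\ge0$, that holds whenever $y\in\mathcal Y$ and $v_j=f_j(y)$. Every such cut is valid for $\mathcal P_t$.

**Theorem 2.1.** *For each $h\ge3$ there is a constant $C$ such that, for every instance on a $\mathsf K_h$-minor-free network and every $\varepsilon\in(0,1/2]$:*

*(i) if $t\ge C\kappa\,\varepsilon^{-17}\log^3(\kappa/\varepsilon)$, then $\mathrm{LP}_t\le\mathrm{OPT}+\varepsilon D$;*

*(ii) if $t\ge(\kappa/\varepsilon)^{C/\varepsilon}$, then $\mathrm{LP}_t\le(1+\varepsilon)\mathrm{OPT}$.*

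**Theorem 2.2.** *In the setting of Theorem 2.1, assume rational data and let $t=\lceil(\kappa/\varepsilon)^{C/\varepsilon}\rceil$, with $C=C(h)$ large enough. Given $(x,v)$ with $x\ge0$ and $|x|\le K$, a randomized algorithm finds either*

- *a $t$-customer cut violated by $(x,v)$, or*
- *a distribution on $\mathcal Y$ under which the mean of $F$ is at least $\sum_jd_jv_j-\varepsilon\,\mathrm{OPT}$.*

*Its expected running time, including drawing a sample, is $2^{O(t)}$ times a polynomial in $K$ and the input length. A solution of expected value at least $(1-\varepsilon)\mathrm{OPT}$ can be computed within the same bound.*

**Theorem 2.3.** *Let $t\ge1$ be an integer and let $\theta\in[0,1]$.*

*(i) If $\theta<1$, there is an instance on a tree, with linear decay and $\kappa=2t$, such that $\mathrm{LP}_t\ge\mathrm{OPT}+(1-\theta)D/21$.*

*(ii) There is an instance on a $\mathsf K_5$-minor-free network, with $\kappa=1$ and $K=2$, such that $\mathrm{LP}_t\ge\big(1+\frac1{4\log_2t+18}\big)\mathrm{OPT}$.*

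*(iii) Let $\mathcal G$ be a class of connected graphs with arbitrarily large complete minors, and let $\varepsilon>0$. Some graph in $\mathcal G$, with suitable lengths, carries an instance with $\kappa=1$, $\mathrm{LP}_t=D$, and $\mathrm{OPT}\le(1-1/e+\varepsilon)D$.*

## 3 Decomposition of a fractional point

In Sections 3 and 4, the network is $\mathsf K_h$-minor-free, and hidden constants depend only on $h$. We fix a point $(x,v)$ with $x\ge0$ and $|x|\le K$, and call $x(B)$ the *mass* of a set $B$ of sites. We also fix $0<\delta\le\varepsilon\le1/10$ and put $\rho=\varepsilon/\kappa$.

We first split the objective into elementary terms. We then merge similar sites into types, and group the types into pieces of bounded mass.

### 3.1 Elementary coverage terms

A *term* $a$ of customer $j$ has a coefficient $c_a>0$ and probabilities $q_{ai}\in\{0\}\cup[\rho,1]$ that form a non-increasing function of $\operatorname{dist}(i,j)$. Define

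$$
g_a(y)=1-\prod_i(1-q_{ai})^{y_i},\qquad\lambda_a(y)=\sum_iq_{ai}y_i,\qquad w_a=d_jc_a .
$$

For integral $y\ge0$ we have $g_a(y)\le\min\{1,\lambda_a(y)\}$. We abbreviate $\lambda_a=\lambda_a(x)$. We will twice use the inequality

$$
1-(1-g)e^{-b}\ \ge\ g+b-b(g+b)\ \ge\ (1-\varepsilon)(g+b),\qquad g\in[0,1],\ b\in[0,\varepsilon],\tag{1}
$$

which follows from $1-e^{-b}\ge b-b^2/2$.

**Lemma 3.1.** *Each customer has a set $A_j$ of terms with $\sum_{a\in A_j}c_a\le1$, and a linear function $\tau_j$ with nonnegative coefficients, such that $\tilde f_j=\tau_j+\sum_{a\in A_j}c_ag_a$ satisfies*

$$(1-\varepsilon)\tilde f_j\le f_j\le\tilde f_j\quad\text{on }\mathcal Y.$$

*Moreover, $W:=\sum_aw_a\min\{1,\lambda_a\}\le2\,\mathrm{OPT}$.*

*Proof.* Let $p^1<p^2<\cdots$ be the positive values of $p_{ij}$ for customer $j$, and let $p^0=0$. For each $k\ge1$, take a term with coefficient $\theta(p^k-p^{k-1})$ and $q_{ai}=\mathbf 1[p_{ij}\ge p^k]$. These terms add up to the first part of $f_j$.

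Take one more term, with coefficient $1-\theta$ and $q_{ai}=p_{ij}\mathbf 1[p_{ij}\ge\rho]$. Omit any term whose coefficient is zero. Put $b(y)=\sum_{i:p_{ij}<\rho}p_{ij}y_i$ and $\tau_j=(1-\theta)b$.

Let $\theta<1$ and $y\in\mathcal Y$. If $\kappa=1/p_{\min}$, then $b(y)=0$. If $\kappa=K$, then $b(y)\le\rho K=\varepsilon$. For the last term $a$, the quantity $1-\prod_i(1-p_{ij})^{y_i}$ lies between $1-(1-g_a(y))e^{-b(y)}$ and $g_a(y)+b(y)$. The first claim now follows from (1).

Place $K$ facilities independently, each at site $i$ with probability $x_i/K$ and nowhere with the remaining probability. The mean of $g_a$ is at least $1-e^{-\lambda_a}\ge(1-1/e)\min\{1,\lambda_a\}$. Hence $\mathrm{OPT}\ge(1-\varepsilon)(1-1/e)W\ge W/2$. ∎

### 3.2 Aggregation of sites into types

The excluded minor enters only through the next lemma, which is proved in Appendix A.

**Lemma 3.2.** *Let $k\ge2$ be an integer.*

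*(i) Given a list of $n$ balls, call the set of positions of the balls containing a vertex its trace. The traces form a family of VC-dimension less than $h$, and at most $1+nk^{O(1)}$ distinct traces have size at most $k$.*

*(ii) Given $n$ points at vertices, with repetitions allowed, and $\beta\in(0,1/2]$, one can delete at most $\beta n$ points and divide the rest into groups of size $O(k\beta^{-2}\log^2(k/\beta))$, so that every ball containing at most $k$ of the $n$ points meets at most one group. This takes expected polynomial time.*

We also use the prediction theorem of Haussler et al. (1994). Let $\mathcal E$ be a family of subsets of a finite set $\Omega$, of VC-dimension at most $d$. There is a rule which, given $n$ elements of $\Omega$ and told which of them belong to an unknown $E\in\mathcal E$, outputs a set $E'\subseteq\Omega$. If the elements are drawn independently from any probability measure, then for each $E\in\mathcal E$ the expected measure of $E\triangle E'$ is at most $2d/(n+1)$. The rule runs in time polynomial in $n$, $|\Omega|$, and $|\mathcal E|$.

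Call a term *medium* if $\delta\le\lambda_a\le\varepsilon^{-2}$. By the definition of $W$,

$$
\sum_{a\text{ medium}}w_a\le W/\delta,\qquad\sum_{a\text{ medium}}w_a\lambda_a\le W/\varepsilon^2.\tag{2}
$$

**Lemma 3.3.** *Let $\sigma=\delta\varepsilon^{C_1}$, for a large enough constant $C_1=C_1(h)$. There are a set $B_0\subseteq\mathcal I$ with $x(B_0)\le4\varepsilon^3K$, a partition of $\mathcal I\setminus B_0$ into types of mass at least $\sigma$, and a representative site in each type, such that*

$$
\sum_{a\text{ medium}}w_ae_a(x)\le12h\varepsilon W,\qquad\text{where}\quad e_a(y)=\sum_{i\notin B_0}|q_{ai}-q_{a\pi(i)}|\,y_i\tag{3}
$$

*and $\pi(i)$ is the representative of the type of $i$.*

*Proof.* For a medium term $a$, write the vector $q_a$ as a positive combination of the indicators of its level sets. Each level set consists of the sites in a ball, these balls are nested, and the coefficients sum to at most one.

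Let $\Omega$ contain one element for each medium term and each of its balls. Give that element a weight $\nu$ equal to $w_a$ times its coefficient. Let $E_i\subseteq\Omega$ consist of the elements whose balls contain $i$. Nestedness gives

$$
\nu(E_i\triangle E_{i'})=\sum_{a\text{ medium}}w_a|q_{ai}-q_{ai'}|.
$$

By (2), $\nu(\Omega)\le W/\delta$ and $\sum_ix_i\nu(E_i)\le W/\varepsilon^2$.

Draw $n=\lfloor K\nu(\Omega)/(\varepsilon W)\rfloor\le K/(\varepsilon\delta)$ elements independently from $\nu/\nu(\Omega)$, taking $n=0$ if $\Omega$ is empty. Let $k_i$ be the size of the trace of site $i$ on this sample. By Lemma 3.2(i), the prediction theorem applies to $\{E_i\}$. It gives sets $E_i'$ that depend on $i$ only through its trace.

The mean of $\sum_ix_i\nu(E_i\triangle E_i')$ is at most $2hK\nu(\Omega)/(n+1)\le2h\varepsilon W$. The mean of $\sum_ix_ik_i$ is at most $K\varepsilon^{-3}$. By Markov's inequality, with probability at least $1/3$,

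$$
\sum_ix_i\nu(E_i\triangle E_i')\le6h\varepsilon W\qquad\text{and}\qquad\sum_ix_ik_i\le3K\varepsilon^{-3}.
$$

Fix such a sample. Put the sites with $k_i>\varepsilon^{-6}$ into $B_0$; their mass is at most $3\varepsilon^3K$. Classify the other sites by trace. By Lemma 3.2(i), there are at most $K\delta^{-1}\varepsilon^{-O(1)}$ classes. For large $C_1$, the classes of mass below $\sigma$ therefore have total mass at most $\varepsilon^3K$. Add them to $B_0$, and take the remaining classes as types.

In each type, choose as representative a site minimizing $\nu(E_i\triangle E_i')$. Since $E_i'$ is constant on the type, $\nu(E_i\triangle E_{\pi(i)})\le2\nu(E_i\triangle E_i')$. Multiplying by $x_i$ and summing proves (3). ∎

Let $S$ be the set of representatives. Put $\hat y_s=y(\pi^{-1}(s))$ for $s\in S$, and regard $\hat y$ as a vector on $\mathcal I$ supported on $S$. Changing one factor in a product of numbers in $[0,1]$ changes the product by at most as much. Therefore

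$$
|g_a(y)-g_a(\hat y)|\le e_a(y)\quad\text{for integral }y\ge0\text{ vanishing on }B_0.\tag{4}
$$

### 3.3 Division of the types into pieces

Call a medium term *accurate* if $e_a(x)\le1$.

**Lemma 3.4.** *There is a set $B$, the union of $B_0$ and some types, with $x(B)\le8\varepsilon^3K$, and there are disjoint, possibly empty, pieces $U\subseteq S\setminus B$ with*

$$
\hat x(U)\le\Lambda=O\big(\kappa\,\varepsilon^{-9}\log^2(\kappa/(\varepsilon\delta))\big).
$$

*Each customer $j$ can be assigned to a piece that contains every $s\in S\setminus B$ for which $q_{as}>0$ for some accurate $a\in A_j$.*

*Proof.* An accurate term satisfies $\lambda_a(\hat x)\le\lambda_a+e_a(x)\le2\varepsilon^{-2}$. Its positive probabilities are at least $\rho$, so

$$
\hat x(\{s:q_{as}>0\})\le m:=2\kappa\varepsilon^{-3}.\tag{5}
$$

At each $s\in S$ with $\hat x_s\le m$, place $\lceil\hat x_s/\sigma\rceil\le2\hat x_s/\sigma$ points. Apply Lemma 3.2(ii) with $k=\lceil2m/\sigma\rceil$ and $\beta=\varepsilon^3$. At most $2\varepsilon^3K/\sigma$ points are deleted. Form $B$ by adding to $B_0$ each type that received points and lost at least half of them. The added mass is at most $4\varepsilon^3K$.

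For any other representative that received points, the surviving points lie in one group, as the ball of radius zero shows. Put that representative in the piece corresponding to this group. At least $\hat x_s/(2\sigma)$ points survive at $s$, so $\hat x(U)$ is at most $2\sigma$ times the group size. This gives the bound $\Lambda$. Add one empty piece.

The supports of the accurate terms of a customer are nested. The largest consists of the sites in a ball. By (5), every representative in this ball received points, and the ball contains at most $k$ points. It therefore meets at most one group. ∎

## 4 Strong valid inequalities

We now bound the coverage of each customer by an affine function plus a function of one small configuration. These bounds yield either a violated cut or a rounding of $x$.

### 4.1 Configurations

Put $\gamma=\varepsilon\delta$, $H=\lceil\Lambda/\gamma\rceil$, and $M=\lceil1/(\varepsilon\rho)\rceil$. There are two cases.

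- If $K>H/\varepsilon^2$, let $\mathcal N_U$ be the set of $n\in\{0,\dots,M\}^U$ with $|n|\le H$, and let $o_U(y)=\hat y(U)/H$.
- If $K\le H/\varepsilon^2$, merge all pieces into one piece $U$. Let $\mathcal N_U$ be the set of $n\in\{0,\dots,M\}^U$ with $|n|\le K$, and let $o_U=0$.

We call the elements of $\mathcal N_U$ *configurations*. In both cases, $o_U(x)\le\gamma$, $|U|\le H/(\varepsilon^2\sigma)$, and every configuration has size at most $H/\varepsilon^2$. Hence $\ln|\mathcal N_U|\le H\varepsilon^{-2}\ln(1+|U|)$, and

$$
t_0:=\max_U\big\lceil2\gamma^{-2}\ln(2|\mathcal N_U|)\big\rceil=O\big(\kappa\,\varepsilon^{-14}\delta^{-3}\log^3(\kappa/(\varepsilon\delta))\big).\tag{6}
$$

For $y\in\mathcal Y$, let $n^U(y)$ be the vector $(\min\{\hat y_s,M\})_{s\in U}$ if this is a configuration, and zero otherwise. Then $n^U(y)\le\hat y_U$, and every term satisfies

$$
g_a(\hat y_U)\le\frac{g_a(n^U(y))}{1-\varepsilon}+o_U(y).\tag{7}
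$$

Indeed, if the truncated vector is not a configuration, then $o_U(y)>1$. Otherwise, either truncation leaves $g_a$ unchanged, or $M$ facilities remain at a site with $q_{as}\ge\rho$. In the latter case, $g_a(n^U(y))\ge1-e^{-1/\varepsilon}\ge1-\varepsilon$.

Let $\xi=\varepsilon x+\varepsilon^{-2}x_B$, so that $|\xi|\le9\varepsilon K$. We assign each term to the first class below whose condition it meets.

| Class | Condition | Affine function $u_a(y)$ |
|---|---|---|
| saturated | $\lambda_a(\xi)\ge1/\varepsilon$ | $1$ |
| light | $\lambda_a<\delta$ | $\lambda_a(y)$ |
| distorted | $e_a(x)>1$ | $1$ |
| active | all remaining terms | $\lambda_a(y_B)+e_a(y)+o_U(y)$ |

Here $U$ is the piece of the customer to which $a$ belongs. A term that is not saturated has $\lambda_a<\varepsilon^{-2}$ and $\lambda_a(x_B)<\varepsilon$. Thus distorted terms are medium, and active terms are accurate. Define

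$$
\ell_j=\tau_j+\sum_{a\in A_j}c_au_a,\qquad\varphi_j(n)=\sum_{a\in A_j\text{ active}}c_ag_a(n),\qquad\bar c_j=\sum_{a\in A_j\text{ active}}c_a .
$$

**Lemma 4.1.** *If $j$ is assigned to $U$, then for all $y\in\mathcal Y$,*

$$(1-\varepsilon)\big(f_j(y)-\ell_j(y)\big)\le\varphi_j(n^U(y))\le\bar c_j.$$

*Proof.* A term that is not active satisfies $g_a(y)\le u_a(y)$. For an active term, the union bound, (4), and Lemma 3.4 give

$$
g_a(y)\le\lambda_a(y_B)+g_a(y-y_B)\le\lambda_a(y_B)+e_a(y)+g_a(\hat y_U).
$$

Apply (7), sum over $A_j$ with coefficients $c_a$, and use $f_j\le\tilde f_j$. ∎

### 4.2 Configuration inequalities and their separation

Put $b_j=(1-\varepsilon)(v_j-\ell_j(x))$, a constant determined by the fixed point $(x,v)$.

**Proposition 4.2.** *For each piece $U$, either $(x,v)$ violates a $t_0$-customer cut, or there is a random configuration $N^U\in\mathcal N_U$ with*

$$
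\mathbb E N^U\le\hat x_U,\qquad\mathbb E\varphi_j(N^U)\ge b_j-\gamma\bar c_j\quad\text{for all $j$ assigned to }U.\tag{8}
$$

*Proof.* If $b_j>\bar c_j$ for some $j$, Lemma 4.1 gives a violated one-customer cut. Customers with $b_j\le0$ impose no condition. For the remaining customers of $U$, put

$$\psi_j(n)=(\varphi_j(n)-b_j)/\bar c_j\in[-1,1].$$

Let $\Delta$ be the polytope of distributions on $\mathcal N_U$ with mean at most $\hat x_U$. It contains the point mass at zero. Suppose that (8) has no solution. By the minimax theorem, there is a probability vector $\alpha$ on the remaining customers such that

$$\sum_j\alpha_j\mathbb E_\mu\psi_j<-\gamma\qquad\text{for all }\mu\in\Delta.$$

Draw $j_1,\dots,j_{t_0}$ independently from $\alpha$, and let $\bar\psi$ be the average of the functions $\psi_{j_k}$. By Hoeffding's inequality, for each fixed $n$, the event $\bar\psi(n)>\sum_j\alpha_j\psi_j(n)+\gamma$ has probability at most $e^{-t_0\gamma^2/2}\le1/(2|\mathcal N_U|)$. With probability at least $1/2$, it occurs for no $n$. Fix such a draw. Then $\max_{\mu\in\Delta}\mathbb E_\mu\bar\psi<0$.

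By LP duality, there are $\beta_0\in\mathbb R$ and $\beta\in\mathbb R^U_{\ge0}$ such that $\bar\psi(n)\le\beta_0+\beta^\top n$ on $\mathcal N_U$ and $\beta_0+\beta^\top\hat x_U<0$. Lemma 4.1 and $n^U(y)\le\hat y_U$ show that the *configuration inequality*

$$
\frac1{t_0}\sum_{k=1}^{t_0}\frac{(1-\varepsilon)\big(v'_{j_k}-\ell_{j_k}(y)\big)-b_{j_k}}{\bar c_{j_k}}\ \le\ \beta_0+\sum_{s\in U}\beta_s\hat y_s\tag{CI}
$$

holds whenever $y\in\mathcal Y$ and $v'_j=f_j(y)$. It is therefore a $t_0$-customer cut. At $(y,v')=(x,v)$, its left side is zero and its right side is negative. ∎

### 4.3 Rounding a point that is not separated

Define

$$
\delta'=\delta\varepsilon^{C_1+4}/\kappa,\qquad W_\delta=\sum_{a:\ \delta'\le\lambda_a<\delta}w_a\lambda_a\le W .
$$

**Proposition 4.3.** *If (8) has a solution for every piece, then there is a random $\bar Y\in\mathcal Y$ with*

$$
\mathbb EF(\bar Y)\ge\sum_jd_jv_j-W_\delta-O(\varepsilon)\,\mathrm{OPT}.
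$$

*Proof.* We open facilities in three stages, ignoring the bound $K$ at first.

1. Draw the configurations $N^U$ independently, and let $N=\sum_UN^U$. For each $s$, place $N_s$ facilities independently in the type of $s$, choosing site $i$ with probability $x_i/\hat x_s$. Call the result $Y^0$. By (8), $x':=x-\mathbb EY^0\ge0$.
2. Let $Z=(K-|N|)^++K\chi$, where $\chi$ is an independent Bernoulli variable of mean $\varepsilon$. Then $Z\le2K$ and $\mathbb EZ\ge\max\{|x'|,\varepsilon K\}$. Make $Z$ independent trials. Each places a facility at $i$ with probability $x_i'/\mathbb EZ$, and places none with the remaining probability. The result $Y^1$ satisfies $\mathbb E(Y^0+Y^1)=x$.
3. Independently, let $Y^2$ have independent Poisson entries with means $\xi_i$.

Put $Y=Y^0+Y^1+Y^2$ and $\tilde F=\sum_jd_j\tilde f_j$. Note that $\mathbb E[1-g_a(Y^2)]=e^{-\lambda_a(\xi)}$ and $\mathbb E\tau_j(Y)\ge\tau_j(x)$.

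*Saturated terms.* These satisfy $\mathbb Eg_a(Y)\ge1-e^{-1/\varepsilon}\ge1-\varepsilon$.

*Light terms with $\lambda_a<\delta'$.* Given $N$ and $Z$, the placements in the first two stages are independent. Their conditional mean $\bar x$ satisfies

$$
\bar x\le(M/\sigma+2/\varepsilon)\,x\le(\varepsilon/\delta')\,x,
$$

so $\lambda_a(\bar x)\le\varepsilon$. The conditional mean of $g_a(Y^0+Y^1)$ is thus at least $1-e^{-\lambda_a(\bar x)}\ge(1-\varepsilon)\lambda_a(\bar x)$. Since $\mathbb E\bar x=x$, we get $\mathbb Eg_a(Y)\ge(1-\varepsilon)\lambda_a$.

*Active terms.* Let $G_a=\mathbb Eg_a(N^U)$, where $U$ is the piece of the term's customer. By (4) and $\mathbb EY^0\le x$, we have $\mathbb Eg_a(Y^0)\ge G_a-e_a(x)$. Using the independence of $Y^2$, then $\xi\ge x_B$, and then (1) with $b=\lambda_a(x_B)<\varepsilon$, we obtain

$$
\mathbb Eg_a(Y)\ge1-\big(1-\mathbb Eg_a(Y^0)\big)e^{-\lambda_a(x_B)}\ge(1-\varepsilon)\big(G_a+\lambda_a(x_B)\big)-e_a(x).
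$$

*Summing the estimates.* Put

$$
Q=\sum_jd_j\tau_j(x)+\sum_{a\text{ saturated}}w_a+\sum_{\substack{a\text{ light}\\ \lambda_a<\delta'}}w_a\lambda_a+\sum_{a\text{ active}}w_a\big(G_a+\lambda_a(x_B)\big).
$$

The preceding bounds and (3) give

$$
\mathbb E\tilde F(Y)\ge(1-\varepsilon)Q-12h\varepsilon W.\tag{9}
$$

On the other hand, (8) and $\ell_j(x)\ge0$ imply $(1-\varepsilon)v_j\le\ell_j(x)+\mathbb E\varphi_j(N^U)+\gamma\bar c_j$. Multiply by $d_j$ and sum. Using $o_U(x)\le\gamma$, (2), (3), and $e_a(x)>1$ for distorted terms, we get

$$
\begin{aligned}
(1-\varepsilon)\sum_jd_jv_j&\le Q+W_\delta+\sum_{a\text{ distorted}}w_a+\sum_{a\text{ active}}w_a\big(e_a(x)+2\gamma\big)\\
&\le Q+W_\delta+(12h+2)\varepsilon W.
\end{aligned}\tag{10}
$$

*Restoring the cardinality bound.* If $K\le H/\varepsilon^2$, then $|N|\le K$ always. Otherwise, $|N|$ is a sum of independent variables in $[0,H]$ with total mean at most $K$. Its variance is then at most $HK\le\varepsilon^2K^2$. In both cases, $\mathbb E(|N|-K)^+\le\varepsilon K$. Since $|Y|\le\max\{K,|N|\}+K\chi+|Y^2|$, it follows that

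$$\mathbb E(|Y|-K)^+\le11\varepsilon K.$$

If $|Y|\le K$, let $\bar Y=Y$. Otherwise, let $\bar Y$ keep a uniformly random set of $K$ of the facilities. As a function of the set of facilities kept, $\tilde F$ is submodular and vanishes on the empty set. Expected marginal gains along a random order are therefore non-increasing, so $\mathbb E[\tilde F(\bar Y)\mid Y]\ge(K/|Y|)\tilde F(Y)$ when $|Y|>K$. Since $\tilde F\le2\,\mathrm{OPT}$ on $\mathcal Y$,

$$
\tilde F(Y)-\mathbb E[\tilde F(\bar Y)\mid Y]\le\frac{(|Y|-K)^+}{K}\cdot2\,\mathrm{OPT}.
$$

Hence $\mathbb E\tilde F(\bar Y)\ge\mathbb E\tilde F(Y)-22\varepsilon\,\mathrm{OPT}$.

Together with (9) and Lemma 3.1, this shows first that $Q=O(\mathrm{OPT})$, and then that $\mathbb EF(\bar Y)\ge Q-O(\varepsilon)\mathrm{OPT}$. Because $Q+W_\delta=O(\mathrm{OPT})$, inequality (10) gives $\sum_jd_jv_j\le Q+W_\delta+O(\varepsilon)\mathrm{OPT}$. The proposition follows. ∎

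### 4.4 Proof of Theorem 2.1

Let $(x,v)$ consist of the $y$- and $v$-values of an optimal point of $\mathcal P_t$. If $t\ge t_0$, this point violates no $t_0$-customer cut. Propositions 4.2 and 4.3 then give

$$
\mathrm{LP}_t\le\mathrm{OPT}+W_\delta+O(\varepsilon)\mathrm{OPT}.
$$

For (i), take $\delta=\varepsilon$. Then $W_\delta\le\varepsilon\sum_aw_a\le\varepsilon D$, and also $\mathrm{OPT}\le D$. By (6), $t_0=O(\kappa\varepsilon^{-17}\log^3(\kappa/\varepsilon))$.

For (ii), put $\delta_k=\varepsilon(\varepsilon^{C_1+4}/\kappa)^k$. The intervals $[\delta_{k+1},\delta_k)$ are disjoint, so $\sum_kW_{\delta_k}\le W$. Hence some $k<\lceil1/\varepsilon\rceil$ has $W_{\delta_k}\le\varepsilon W\le2\varepsilon\,\mathrm{OPT}$. With $\delta=\delta_k$, equation (6) gives $t_0=(\kappa/\varepsilon)^{O(1/\varepsilon)}$.

In both cases, dividing $\varepsilon$ by a constant depending on $h$ completes the proof. ∎

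Theorem 2.2 follows by carrying out the same steps; see Appendix B.

## 5 Lower bounds

This section proves Theorem 2.3. Each construction gives a point $(x,x,\zeta,\eta)$. To show that it lies in $\mathcal P_t$, we give, for each $T$ with $|T|\le t$, a random binary $Y\in\mathcal Y$ of mean $x$ under which the two coverage functions of every $j\in T$ have means at least $\zeta_j$ and $\eta_j$.

### 5.1 The number of customers must grow linearly with $\kappa$

Take two stars, each with $4t$ leaves and edges of length $t-1/2$. Join their centers by an edge of length $2t$. Each leaf is a site and a customer of unit demand. Let $K=4t$, and use linear decay with $r=0$ and $R=2t$.

A facility covers its own leaf with probability one. It covers the other leaves of its star with probability $p=1/(2t)$, and it covers no other leaves. Thus $\kappa=2t$.

A star holding $k$ facilities has at most $k$ occupied leaves. It therefore contributes at most

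$$
\theta\big(k+(4t-k)p\big)+(1-\theta)\big(4t-(4t-k)(1-p)^k\big).
$$

This expression is non-decreasing and concave on $[0,4t]$. The sum for the two stars is thus largest when $k=2t$ in each, and

$$
\mathrm{OPT}/D\le\theta\,\tfrac{1+p}2+(1-\theta)\big(1-\tfrac12(1-p)^{2t}\big).
$$

Given $T$, choose sets $T_1$ and $T_2$ of $t$ leaves in the first and second star, with $T\subseteq T_1\cup T_2$. With probability $1/2$, open $T_1$ and all leaves of the second star outside $T_2$. Otherwise, open the complementary set of leaves. Both solutions use $K$ facilities, and each site is open with probability $1/2$. Hence $\mathcal P_t$ contains the point with

$$x_i=\tfrac12,\qquad\zeta_j=\tfrac{1+p}2,\qquad\eta_j=1-\tfrac12(1-p)^{3t}.$$

It follows that

$$
\frac{\mathrm{LP}_t-\mathrm{OPT}}D\ge\frac{1-\theta}2(1-p)^{2t}\big(1-(1-p)^t\big)\ge\frac{1-\theta}8(1-e^{-1/2})\ge\frac{1-\theta}{21}.
$$

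This proves part (i). ∎

### 5.2 The relative gap can decay logarithmically

Let $L=\lceil\log_2t\rceil+2$. Take two complete binary trees of depth $L$, with vertices $a_u$ and $b_u$ indexed by binary strings $u$ of length at most $L$. The sites are the leaves, and $K=2$. All edges have length one, all demands are one, and coverage is deterministic. There are three kinds of customers.

- A *root customer* lies at each root and has radius $L$.
- For each $u$ of length less than $L$, two *cross customers* lie at new vertices. One is adjacent to $a_{u0}$ and $b_{u1}$, and the other to $a_{u1}$ and $b_{u0}$.
- For each $w$ of length $L$, a *bottom customer* lies at a new vertex adjacent to $a_w$ and $b_w$.

A customer whose two neighbors have depth $k$ has radius $L-k+1$. It is covered exactly by the leaves below those neighbors. A root customer is covered exactly by the leaves of its own tree.

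The network is $\mathsf K_5$-minor-free. To see this, suppress the new vertices and add all missing edges $a_ub_u$. The result consists of complete bipartite graphs with sides $\{a_u,b_{u0},b_{u1}\}$ and $\{b_u,a_{u0},a_{u1}\}$, glued along edges in a tree pattern. Each of them has only nine edges, so none has a $\mathsf K_5$ minor. Neither gluing along an edge nor subdividing an edge creates such a minor.

Every site covers $L+2$ customers. Any two sites in the same tree share a root customer. Sites $a_w$ and $b_{w'}$ share exactly one customer: a bottom customer if $w=w'$, and otherwise the cross customer at the first position where the strings differ. Therefore $\mathrm{OPT}\le2L+3$.

Set $x_i=2^{-L}$. Let $\zeta_j=\eta_j$ be the mass of the sites covering $j$, reduced by $1/4$ for the two cross customers with $u$ empty. This point has value $2(L+2)-1/2$.

Write $\bar w$ for $w$ with its first bit flipped. Given $T$, call $w$ *marked* if the bottom customer of $w$ or of $\bar w$ belongs to $T$. Choose $w$ uniformly and open $a_w$. Also open $b_{\bar w}$ if $w$ is marked, and $b_w$ otherwise. The marked set is invariant under flipping, so the mean of this solution is $x$.

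The only customers of $T$ that can be covered twice are the two cross customers with $u$ empty. At most $t$ marked strings begin with a given bit, so each of these customers is covered twice with probability at most $t2^{-L}\le1/4$. The point therefore lies in $\mathcal P_t$, and

$$
\frac{\mathrm{LP}_t}{\mathrm{OPT}}\ge1+\frac1{4L+6}\ge1+\frac1{4\log_2t+18}.
$$

This proves part (ii). ∎

### 5.3 An excluded minor is necessary

We use the standard random construction of hypergraphs without short cycles. Choose $s\ge2$ with $(1-1/s)^s\ge1/e-\varepsilon/4$. Let $n$ be a large multiple of $s$, and put $K=n/s$. On $n$ sites, draw $cn$ customers independently, each being a uniformly random set of $s$ sites.

A fixed set of $K$ sites misses a customer with probability $(1-1/s)^s-o(1)$. Choose $c=c(\varepsilon)$ large enough. By Hoeffding's inequality and a union bound over at most $2^n$ sets, with high probability every set of $K$ sites misses at least a fraction $1/e-\varepsilon/2$ of the customers.

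The expected number of cycles of length at most $2t$ in the incidence graph is bounded independently of $n$. Deleting one customer from each such cycle thus removes $o(n)$ customers with high probability. We obtain a deterministic covering instance with unit demands and $\mathrm{OPT}\le(1-1/e+\varepsilon)D$, in which any $t$ customers span a forest.

Order the customers of $T$ so that each shares at most one site with the union of its predecessors. Process them in this order.

- If the customer shares no site, open one of its sites uniformly.
- If its shared site is closed, open one of its other $s-1$ sites uniformly.
- If its shared site is open, open nothing.

Every customer of $T$ is covered, and by induction each of its sites is open with probability $1/s$. Complete the solution to exactly $K$ facilities with a uniformly random set of sites that belong to no customer of $T$. This is possible for large $n$. By symmetry, these sites are also open with probability $1/s$. Thus the point with $x_i=1/s$ and $\zeta_j=\eta_j=1$ lies in $\mathcal P_t$, and $\mathrm{LP}_t=D$.

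Finally, the incidence graph is a minor of some $G\in\mathcal G$. Give length $1/(10|V(G)|)$ to the edges inside branch sets, length one to one edge for each incidence, and length three to all other edges. Place each site and customer in its branch set. Coverage within distance $3/2$ reproduces the instance. This proves part (iii). ∎

## 6 Conclusions

On minor-free networks with bounded cooperation number, the customer-wise convexification of Wang et al. (2025) extends to a relaxation with an arbitrarily small gap. It suffices to treat a constant number of customers at a time, and no new variables are needed. The lower bounds show that neither hypothesis can be dropped.

Our constants are far too large for direct computation, and we make no experimental claims. Two questions remain open. The network in Section 5.2 is not planar, so the relative gap might decay polynomially in $t$ on planar networks. Our rounding also uses the fact that every facility consumes the same share of the budget, and we do not know whether a similar theorem holds with site-dependent opening costs.

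## Appendix A. Proof of Lemma 3.2

The lemma combines known techniques. For the Voronoi contraction and the VC bound, compare Browne and Chang (2026) and Chepoi et al. (2007). For the counting of traces, compare Aronov et al. (2021). We use two published results.

- A $\mathsf K_h$-minor-free graph on $n$ vertices has $O_h(n)$ edges (Mader, 1967).
- A graph with $n\ge2$ vertices and $m$ edges that excludes a fixed induced minor has a set of $O(\sqrt m\log n)$ vertices whose removal leaves components of size at most $2n/3$. Such a set can be found in randomized polynomial time (Korhonen and Lokshtanov, 2024).

Consider a list of $n$ *centers*, where center $c$ has a vertex $o_c$ and a radius $r_c$. A vertex $u$ ranks the centers by increasing $\operatorname{dist}(u,o_c)-r_c$, breaking ties by position in the list. Let $V_c^k$ be the set of vertices that rank $c$ among their first $k$ centers. Let $\Gamma_k$ be the intersection graph of the sets $V_c^k$.

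Suppose that $u'$ lies on a shortest path from $u$ to $o_c$. By the triangle inequality,

$$
\text{every center that precedes $c$ at $u'$ also precedes $c$ at $u$.}\tag{11}
$$

Hence every nonempty $V_c^k$ is connected and contains $o_c$.

*The graph $\Gamma_2$ is $\mathsf K_h$-minor-free.* The cells $V_c^1$ partition the vertices. Let $c$ be first and $c'$ second at $u$. By (11), a shortest path from $u$ to $o_{c'}$ stays in $V_c^1\cup V_{c'}^1$. If $V_{c'}^1$ is nonempty, the path ends in it, so the two cells are adjacent. If it is empty, then $o_{c'}\in V_c^1$. This determines $c$, so $c'$ has degree at most one in $\Gamma_2$. Thus $\Gamma_2$ is obtained from a minor of $G$ by adding vertices of degree at most one. This creates no $\mathsf K_h$ minor, since $h\ge3$.

*The graph $\Gamma_k$ has $O(kn)$ edges.* Following Clarkson and Shor (1989), keep each center independently with probability $1/k$. An edge of $\Gamma_k$ is an edge of the graph $\Gamma_2$ of the sample with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(ek^2)$. The latter graph has $O(n/k)$ edges in expectation, which proves the claim. Removing centers only enlarges the remaining sets $V_c^k$. So every induced subgraph of $\Gamma_k$ on $n'$ vertices has $O(kn')$ edges.

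*Proof of (i).* Use the balls as centers. The balls that contain a vertex come first in its ranking. If $h$ balls were shattered by the traces, their graph $\Gamma_2$ would be complete, which is impossible.

A trace of size at most $k$ is a clique of $\Gamma_k$. By the edge bound, the centers can be ordered so that each has $O(k)$ later neighbors. The traces of size at most $k$ with a given first element then lie in a common set of size $O(k)$. By the Sauer–Shelah lemma, there are $k^{O(1)}$ of them. Summing over first elements and adding the empty trace proves (i).

*Proof of (ii).* Use the points as centers of radius zero. The points in a ball containing at most $k$ points form a clique of $\Gamma_k$. It therefore suffices to break $\Gamma_k$ into small components.

As observed by Lee (2017), $\Gamma_k$ excludes the one-subdivision of $\mathsf K_h$ as an induced minor. Otherwise, take the union of the sets $V_c^k$ in each branch set. This gives $h$ disjoint connected subsets of $G$. It also gives, for each pair of them, a connected set that meets those two and no other, and these connecting sets are pairwise disjoint. Hence $G$ would have a $\mathsf K_h$ minor.

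Every induced subgraph on $n'\ge2$ vertices thus has a balanced separator of size $O(\sqrt{kn'}\log n')$. Remove such separators until all components have at most $n_0$ vertices. Charge each separator equally to the vertices of the component that it splits.

The components in which a given vertex is charged have more than $n_0$ vertices, and each has at most $2/3$ of the size of the previous one. The total charge to a vertex is therefore $O(\sqrt{k/n_0}\log n_0)$. This is at most $\beta$ for a suitable $n_0=O(k\beta^{-2}\log^2(k/\beta))$. The final components are the required groups. ∎

## Appendix B. Proof of Theorem 2.2

Given $(x,v)$, compute the numbers $W_{\delta_k}$ and choose $\delta$ as in the proof of Theorem 2.1(ii). Then carry out Lemmas 3.3 and 3.4 and Proposition 4.2. Each random choice in these steps succeeds with constant probability, and success can be checked, so we repeat it until it succeeds.

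The numbers of sampled elements and points are polynomial in $K$ and $t$. By (6), the systems (8) and the associated LPs have $2^{O(t)}$ configurations per piece. Either we find a cut, or we obtain the distribution of Proposition 4.3, which can be sampled with negligible numerical error. This proves the first claim.

For the second claim, compute by the greedy algorithm a number $Z_0$ with $\mathrm{OPT}/2\le Z_0\le\mathrm{OPT}$. For each multiple $V$ of $\varepsilon Z_0$ in $[0,2Z_0]$, run the ellipsoid method on

$$
\operatorname{conv}\{(y,v):y\in\mathcal Y,\ -1\le v_j\le f_j(y)\ \ \forall j\}\ \cap\ \Big\{\sum_jd_jv_j\ge V\Big\}.
$$

If the current center violates $x\ge0$, $|x|\le K$, or $\sum_jd_jv_j\ge V$, separate it by that constraint. Otherwise, call the algorithm above. If it returns a distribution, draw a solution and stop this run.

One of the targets satisfies $\mathrm{OPT}-2\varepsilon Z_0\le V\le\mathrm{OPT}-\varepsilon Z_0$. For this target, shrink the set $\{x\ge0,\ |x|\le K\}\times[-1,0]^{\mathcal J}$ towards an optimal point by the factor $\varepsilon Z_0/(2D)$. The result lies in the displayed body, which therefore contains a ball whose radius has polynomial encoding length.

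The ellipsoid method can thus receive only polynomially many valid cuts in this run. It must stop with a solution of expected value at least $V-\varepsilon\,\mathrm{OPT}\ge(1-3\varepsilon)\mathrm{OPT}$. Limit every run to that number of iterations, return the best solution found, and rescale $\varepsilon$. ∎
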